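# Minimax-Optimal Generalization of Gradient-Matching Condensation Beyond the Linear Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient matching can compress a training set to one synthetic sample per class. For hinge-loss SVMs on a sub-Gaussian mixture, the existing risk bound requires a squared signal-to-noise ratio of order $d$. It also becomes vacuous for long inner loops unless the regularization is strong. We analyze the same algorithm through arbitrary switching of the active set. Under explicit step-size conditions, its output attains the minimax risk exponent simultaneously for all inner-loop lengths, with the sharp constant for balanced classes and isotropic noise. A squared signal-to-noise ratio much larger than $\log n+\sqrt{d/n}$ suffices at every regularization level, and moderate regularization removes the logarithm. We show that neither step-size condition can be dropped. Finally, for Gaussian noise in fixed dimension, long inner loops attain the Bayes risk at rate $1/n$, which class averaging in general cannot do.

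## 1 Introduction

Dataset condensation replaces a training set by a few synthetic examples from which a good model can be learned (Wang et al., 2018). Gradient matching builds these examples by fitting their gradients to those of the real data along training trajectories (Zhao et al., 2021).

Anonymous (n.d.), cited below as [A], studies this procedure for a regularized hinge-loss SVM with one synthetic sample per class. The data have class means $\pm\mu\in\mathbb R^d$ and noise covariance $\Sigma$. With $\sigma^2=\|\Sigma\|_{\rm op}$, and assuming $\|\mu\|^2\gtrsim\sigma^2d$, Theorem 3.1 of [A] bounds the risk by

$$
\exp\Big(-\frac{\|\mu\|^2}{2\sigma^2}\Big(\frac{\mathrm{SR}-1}{\mathrm{SR}+1}\Big)_+^2\Big),\qquad \mathrm{SR}\asymp\frac{\sqrt n\,L\,\|\mu\|}{\sigma\sqrt d}.\tag{1}
$$

The factor $L$ credits only the *linear window*, the initial steps during which every sample is hinge-active. If the regularization satisfies $\lambda<\|\mu\|^2$, the certified window has bounded length. Then $L\to0$ as the inner loop grows, and (1) becomes trivial. Moreover, the signal assumption is strong enough that one random sample per class already classifies well. The analysis of switching is left open in [A]. *Does condensation still generalize when single samples are uninformative and the active set keeps changing?*

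We give three answers.

1. **An optimal bound for all schedules.** For small steps and balanced classes, Theorem 3.1 gives the exponent
$$(1-o(1))\,\frac{\|\mu\|^4}{2(\sigma^2\|\mu\|^2+\operatorname{tr}\Sigma^2/n)}$$
uniformly in the inner-loop length. For isotropic Gaussian noise, no procedure has a better exponent.
2. **A failure mechanism.** If either step size is too large, the output can collapse onto one training point and have risk near $1/2$.
3. **An advantage of long inner loops.** In fixed dimension, the condensed set recovers the Bayes direction $\Sigma^{-1}\mu$ at every nonzero signal strength.

Table 1: Guarantees for the condensed set. The first two rows take $\Sigma=I$.

| Result | Signal condition | Inner loop | Guarantee |
|---|---|---|---|
| [A] | $\lVert\mu\rVert^2\gtrsim d$ | Not far past the linear window | Bound (1) |
| Theorem 3.1(ii), small steps | $\lVert\mu\rVert^2\gg\log n+\sqrt{d/n}$ suffices | Any length | Sharp minimax exponent |
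| Theorem 3.9, fixed $d$ | $\mu\ne0$ | Long | Bayes risk $+\,O_P(1/n)$ |

### 1.1 Related Works

#### 1.1.1 Theory of Dataset Condensation

Izzo and Zou (2023) and Chen et al. (2024) study distillation for linear and kernel models. Kinoshita et al. (2026) study how distilled data encode low-dimensional structure in nonlinear tasks. The closest work is [A], from which we take the model, the algorithm, the evaluator and the coefficient expansion (3).

#### 1.1.2 High-Dimensional Classification

Ndaoud (2022) identified the isotropic minimax exponent. Minsker, Ndaoud and Shen (2021) found its anisotropic form up to constants and showed that averaging attains it. The statistical behavior of a fully active run, which averages each class, is therefore known. Our contribution concerns runs that leave this regime.

Carmichael and Marron (2017) relate the strongly regularized SVM to the mean difference. Cao et al. (2021) bound the risk of the maximum-margin classifier under heavy overparameterization. Buna et al. (2026) prove minimax rates for early-stopped logistic regression. These results concern trained weights, whereas condensed samples are averages of classwise subgradients that can themselves stop updating.

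## 2 Preliminaries

### 2.1 Data generation model

As in [A], a sample is $x=y\mu+\Sigma^{1/2}\zeta$ with $y\in\{\pm1\}$, $\mu\ne0$ and $\Sigma\ne0$. The vector $\zeta$ is independent of $y$. Its coordinates are independent and centered, have unit variance, and satisfy $\mathbb Ee^{t\zeta_k}\le e^{t^2/2}$.

We observe $n$ independent samples and, except in Theorem 3.9, condition on their labels. Class $y$ has proportion $p_y>0$. The signed samples are $z_i=y_ix_i=\mu+\xi_i$. Put

$$
\tau=\operatorname{tr}\Sigma,\qquad \nu=\frac\tau n,\qquad \nu_2=\frac{\operatorname{tr}\Sigma^2}{n},\qquad G=\|\mu\|^2+\nu,\qquad n_\star=4p_+p_-n.
$$

We write $\|\cdot\|$ for the Euclidean norm. For $v\in\mathbb R^n$, let $|v|_\infty=\max_i|v_i|$ and

$$
\bar v=\frac1n\sum_iv_i,\qquad |v|_1=\frac1n\sum_i|v_i|,\qquad |v|_2^2=\frac1n\sum_iv_i^2,\qquad Zv=\frac1n\sum_iv_iz_i.
$$

The vector $v^y$ has entries $p_y^{-1}v_i1\{y_i=y\}$, so $Zv^y$ is an average over class $y$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

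### 2.2 Gradient matching for support vector machines

The SVM objective is $\frac1n\sum_i(1-\langle w,z_i\rangle)_++\frac\lambda2\|w\|^2$. Let $\eta$ and $\eta_{\mathcal S}$ be the step sizes for the weights and the synthetic samples, and set

$$
a=\lambda\eta\in(0,1],\quad b=2\eta_{\mathcal S}\in(0,1),\quad \rho=1-a,\quad \rho_{\mathcal S}=1-b,\quad \kappa=\max\{1,b/a\}.
$$

Algorithm 1 of [A] runs $T_{\rm out}$ rounds of $T=T_{\rm in}$ steps. Step $t$ of round $r$ has global index $j=rT+t$, and $J=T_{\rm out}T$. Each round draws a fresh $w_0\sim N(0,\sigma_w^2I)$. The signed synthetic samples $s_{\pm,0}\sim N(0,\sigma_{\mathcal S}^2I)$ are drawn once. Suppressing $r$ in $w_t$ and $q_t$, the updates are

$$
\begin{aligned}
q_{t,i}&=1\{\langle w_t,z_i\rangle<1\},& w_{t+1}&=\rho w_t+\eta Zq_t,\\
\gamma_{y,j}&=1\{\langle w_t,s_{y,j}\rangle<1\},& s_{y,j+1}&=s_{y,j}+b\gamma_{y,j}(Zq_t^y-s_{y,j}).
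\end{aligned}\tag{2}
$$

We say that class $y$ is *frozen* at step $j$ if $\gamma_{y,j}=0$. Unrolling (2) gives

$$
s_{y,j}=u_{y,j}s_{y,0}+Zh_j^y,\tag{3}
$$

where $u_{y,0}=1$, $h_0=0$, and

$$
u_{y,j+1}=(1-b\gamma_{y,j})u_{y,j},\qquad h_{j+1,i}=h_{j,i}+b\gamma_{y_i,j}(q_{t,i}-h_{j,i}).
$$

In particular $h_j\in[0,1]^n$. Let $m_{y,j}$ be the mean of $h_j$ over class $y$.

### 2.3 Directional evaluation

The evaluator of [A] uses the difference of the two unsigned synthetic samples, $s=s_{+,J}+s_{-,J}$. Its risk is $\mathcal R(s)=\mathbb P(y\langle s,x\rangle<0)$ for a fresh pair $(x,y)$. Define the terminal coefficients, their effective sample size, and an exponent:

$$
f=h_J^++h_J^-,\qquad n_{\rm eff}=\frac{n\bar f^{\,2}}{|f|_2^2},\qquad \mathcal E(k)=\frac{\|\mu\|^4}{2(\sigma^2\|\mu\|^2+\operatorname{tr}\Sigma^2/k)}.
$$

Since $f\ge0$, we have $1\le n_{\rm eff}\le n$ whenever $f\ne0$.

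### 2.4 Assumptions

Fix $\delta\in(0,1)$ and put $\ell=\log(enT_{\rm out}/\delta)$. For $\theta\in[0,1]$, with $1/0=\infty$, define

$$
\iota=\sigma_w\sqrt{\ell(\|\mu\|^2+\tau+\sigma^2\ell)}+\frac{\sigma_{\mathcal S}\sqrt{d+\ell}}{b\|\mu\|},
$$

$$
\Lambda_\theta=\log\frac{e\min\{n,1/\theta\}}{\delta},\qquad \varepsilon_\theta=\frac{\sigma\sqrt{\Lambda_\theta}}{\|\mu\|}+\iota.
$$

The term $\iota$ measures the initialization. None of these quantities depends on $T_{\rm in}$.

**Assumption 2.1.** Set $\theta=\min\{1,\lambda/G\}$ and $\varepsilon=\varepsilon_\theta+\eta G$.

- **A1. Class proportions.** $p_\pm\ge1/4$.
- **A2. Stable steps.** $a,b\le1/2$.
- **A3. Signal, initialization and relative speed.** $\kappa^2\varepsilon\le c$ for a sufficiently small absolute constant $c$.

Any other fixed lower bound in A1 only changes the constants.

## 3 Main Results

We state the risk bound first, followed by the dynamical and geometric lemmas that yield it. Deferred proofs are in the appendices.

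### 3.1 Generalization for every schedule

**Theorem 3.1.** *Each of the following holds with probability at least $1-\delta$, simultaneously for all $T_{\rm in}\ge1$.*

*(i) If $\varepsilon_0\le c$, then with no further condition on the step sizes, $f\neq 0$ and*

$$\mathcal R(s)\le\exp\big(-(1-C\varepsilon_0)\,\mathcal E(n_{\rm eff})\big).$$

*(ii) Under Assumption 2.1,*

$$\mathcal R(s)\le\exp\big(-(1-C\kappa^2\varepsilon)\,\mathcal E(cn)\big)\tag{4}$$

*and*

$$\mathcal R(s)\le\exp\big(-(1-C\varepsilon^{1/(6\kappa)})\,\mathcal E(n_\star)\big).\tag{5}$$

For balanced classes, bounded $\kappa$ and $\varepsilon\to0$, the exponent in (5) is $(1-o(1))\mathcal E(n)$.

*Remark 3.2 (Signal strength).* Let $\Sigma=\sigma^2I$, and take small steps and initializations. If $\lambda/G$ is bounded below by any positive constant, the risk vanishes once $\|\mu\|^2/\sigma^2\gg1+\sqrt{d/n}$. This is the minimax threshold for consistency (Minsker et al., 2021). For arbitrary $\lambda>0$, it suffices to replace $1$ by $\log n$.

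*Remark 3.3 (Comparison with (1)).* Under the assumptions of [A], $\varepsilon_0=O(\sqrt{\ell/d}+1/(b\sqrt n))$. Its Lemma D.8(iii) and the triangle inequality give $n_{\rm eff}\ge nL^2$, and $\mathcal E(nL^2)$ is at least the exponent in (1). Part (i) thus recovers that exponent up to the factor $1-C\varepsilon_0$, and it remains informative when $L\to0$. Part (ii) restores the full sample size in that regime.

### 3.2 Dynamical structure: Tracking a scalar trajectory

Let $\mathcal G$ be the event on which the conclusions of Lemmas A.1 and A.2 hold. It has probability at least $1-\delta$ and does not depend on $T_{\rm in}$.

Within a round, $w_t=\rho^tw_0+Z\alpha_t$, where $\alpha_0=0$ and $\alpha_{t+1}=\rho\alpha_t+\eta q_t$. We compare $\alpha_t$ with a constant vector. Define

$$
A_t=\min\Big\{\frac{1-\rho^t}{\lambda},\frac1G\Big\},\qquad \beta_t=\alpha_t-A_t\mathbf 1,\qquad [v]=\big(\|\mu\|^2\bar v^2+\nu|v|_2^2\big)^{1/2}.
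$$

The norm $[\cdot]$ satisfies $\sqrt G\,|\bar v|\le[v]\le\sqrt G\,|v|_2$.

**Lemma 3.4 (Tracking).** *Under Assumption 2.1, on $\mathcal G$, in every round and for every $t$,*

$$\|Z\beta_t\|+[\beta_t]\le C\sqrt{\varepsilon G}\,A_t.$$

The proof never identifies the active set. It uses monotonicity of the hinge subgradient, the classical reason that subgradient flows do not expand distances (Brézis, 1973). Summation by parts then transfers the estimate to the synthetic samples.

**Lemma 3.5 (Effective sample size).** *Under Assumption 2.1, put $\omega=\kappa\sqrt{\varepsilon G/\nu}$. On $\mathcal G$, we have $\theta|f|_\infty\le16\bar f$ and*

$$
\frac n{n_{\rm eff}}\le C(1+\omega^2),\qquad \frac n{n_{\rm eff}}\le\frac n{n_\star}+C\big(\omega^{1/(3\kappa)}+\omega^2\big).\tag{6}
$$

### 3.3 Geometric analysis: From coefficients to risk

**Lemma 3.6.** *Let $\theta\in[0,1]$ and $\varepsilon_\theta\le c$. On $\mathcal G$, we have $f\ne0$. If also $\theta|f|_\infty\le16\bar f$, then*

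$$\mathcal R(s)\le\exp\big(-(1-C\varepsilon_\theta)\mathcal E(n_{\rm eff})\big).$$

*Proof of Theorem 3.1.* Part (i) is Lemma 3.6 with $\theta=0$.

For (ii), Lemma 3.5 supplies the hypothesis of Lemma 3.6. Let $V=\sigma^2\|\mu\|^2+\nu_2$. Since $\nu_2\le\sigma^2\nu$, we have $\nu_2G/\nu\le V$. As $G/\nu\ge1$, it follows that

$$
\nu_2\omega^2\le\kappa^2\varepsilon V,\qquad \nu_2\omega^{1/(3\kappa)}\le(\kappa^2\varepsilon)^{1/(6\kappa)}V.
$$

Also $\kappa^2\varepsilon\le(\kappa^2\varepsilon)^{1/(6\kappa)}\le C\varepsilon^{1/(6\kappa)}$. Multiplying (6) by $\nu_2$ shows that $\sigma^2\|\mu\|^2+\operatorname{tr}\Sigma^2/n_{\rm eff}$ is at most each of

$$
(1+C\kappa^2\varepsilon)\big(\sigma^2\|\mu\|^2+C\nu_2\big),\qquad (1+C\varepsilon^{1/(6\kappa)})\big(\sigma^2\|\mu\|^2+\operatorname{tr}\Sigma^2/n_\star\big).
$$

These give (4) and (5). ∎

### 3.4 Optimality and the role of long inner loops

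The lower bounds cited above concern expected risk. The next statement is the version in probability that matches (5). It uses the Gaussian-prior argument of Ndaoud (2022).

**Proposition 3.7 (Lower bound).** *Let the noise be $N(0,I)$. Suppose that $d\to\infty$ and that $\Delta>0$ satisfies $\Delta^4/(\Delta^2+d/n)\to\infty$. For any procedure returning a nonzero direction $s$, there are means with $\|\mu\|=(1+o(1))\Delta$ for which*

$$\mathcal R(s)\ge\exp\big(-(1+o(1))\mathcal E(n)\big)$$

*with probability tending to one.*

Assumption A3 restricts both $\kappa$ and $\eta G$. Neither restriction can be removed.

**Proposition 3.8 (Collapse).** *Take noise $N(0,I)$, $d=n$, $\|\mu\|^2=n^{1/4}$, balanced classes, zero initializations and $T_{\rm out}=1$. Consider either of the following choices:*

*(a) $\eta G=1/(k-\frac12)$ and $\kappa=8k\log n$, where $k=\lceil n^{1/10}\rceil$;*

*(b) $\eta G=n^2$ and $\kappa=1$.*

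*With probability tending to one, for all sufficiently small $\lambda$ and $b=\kappa\lambda\eta$, some data-dependent $T_{\rm in}$ gives $\mathcal R(s)\ge\frac12-o(1)$.*

Here $\mathcal E(n)\sim n^{1/4}/2$, so on the same data smaller steps give vanishing risk for every $T_{\rm in}$.

Theorem 3.1 shows that switching need not hurt. Under anisotropic noise it can help. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.9 (Bayes optimality).** *Fix $d$, $\mu\ne0$ and $\Sigma\succ0$. Let the noise be Gaussian and the labels equiprobable. There is $\eta_0(\mu,\Sigma)>0$ such that the following holds for each fixed $\eta\in(0,\eta_0]$. Take $\lambda=n^{-1/2}$, $b=a$, any $T_{\rm in}\ge1/a$, any $T_{\rm out}$, $\sigma_w^2\log(eT_{\rm out})\le1/n$ and $\sigma_{\mathcal S}\le1/n$. Then*

$$\mathcal R(s)=\Phi\big(-\sqrt{\mu^\top\Sigma^{-1}\mu}\,\big)+O_P(1/n).$$

Class means have limiting risk $\Phi(-\|\mu\|^2/\sqrt{\mu^\top\Sigma\mu})$, which is strictly larger unless $\mu$ is an eigenvector of $\Sigma$. For $\mu=(1,1)$ and $\Sigma=\operatorname{diag}(1,t)$, it exceeds $\Phi(-2)$, while the Bayes risk tends to zero with $t$. That the population SVM has the Fisher direction is known (Koo et al., 2008). Theorem 3.9 shows that two condensed samples retain this direction.

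## 4 Discussion

With small steps, the decay of (1) in the inner-loop length comes from the window analysis. The condensed set itself keeps the optimal exponent. A real loss can occur when the synthetic samples forget much faster than the weights, or when the weights overshoot by a large factor.

Some questions remain. Bound (4) allows $\kappa$ up to order $\varepsilon^{-1/2}$, while Proposition 3.8(a) exhibits failure at order $\varepsilon^{-1}\log(1/\varepsilon)$. We do not locate the transition between them. The constant in (5) is shown to be optimal only for isotropic noise. Our results do not cover multiclass condensation, or a bounded signal-to-noise ratio with $d\asymp n$, which is the regime of the synthetic experiments in [A].

## A Preliminary Lemmas

The algorithm's coefficients depend on the data, so we need estimates that hold for all coefficient vectors at once. Put $N_\theta(v)=|v|_1+\theta|v|_\infty$.

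**Lemma A.1.** *Let $\theta\in[0,1]$ and $\varepsilon_\theta\le1$. With probability at least $1-\delta/2$, for all $v\in\mathbb R^n$,*

$$\big|\langle\mu,Zv\rangle-\|\mu\|^2\bar v\big|\le C\varepsilon_\theta\|\mu\|^2N_\theta(v),\tag{7}$$

$$\big|\langle Z\mathbf 1,Zv\rangle-G\bar v\big|\le C\varepsilon_\theta GN_\theta(v),\tag{8}$$

$$\big|\|Zv\|-[v]\big|\le C\varepsilon_\theta\|\mu\|N_\theta(v),\tag{9}$$

$$\|\Sigma^{1/2}Zv\|\le\big(\sigma^2\|\mu\|^2\bar v^2+\nu_2|v|_2^2\big)^{1/2}+C\varepsilon_\theta\sigma\|\mu\|N_\theta(v).\tag{10}$$

*Proof.* We may assume $\theta\ge1/n$. Indeed, for smaller $\theta$ we have $\Lambda_\theta=\Lambda_{1/n}$ and $N_{1/n}\le2N_\theta$. Write $\Lambda=\Lambda_\theta$ and $N=N_\theta$. We use five events, each failing with probability at most $\delta/10$.

*Step 1: truncation.* Suppose that $X_1,\dots,X_n$, possibly dependent, satisfy $\mathbb P(|X_i|>Bx)\le Ce^{-x\Lambda}$ for all $x\ge1$. Integration gives $\mathbb E(|X_i|-B)_+\le CB\theta\delta$. By Markov's inequality, with probability at least $1-\delta/10$ we have $\frac1n\sum_i(|X_i|-B)_+\le CB\theta$. On this event,

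$$\frac1n\sum_i|v_iX_i|\le CBN(v)\quad\text{for all }v.\tag{11}$$

Taking $X_i=\langle\mu/\|\mu\|,\xi_i\rangle$ and $B=\sigma\sqrt{2\Lambda}$ proves (7).

*Step 2: margins of the mean.* Let $D=(\langle\xi_i,\xi_k\rangle)_{i,k}-\tau I$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that a quadratic form with matrix $\Sigma$ in independent centered $1$-sub-Gaussian variables deviates from its mean by more than $C(\|\Sigma\|_F\sqrt t+\|\Sigma\|_{\rm op}t)$ with probability at most $2e^{-t}$. For a fixed unit vector $g\in\mathbb R^n$, apply it to $\sum_ig_iy_i\zeta_i$ to obtain

$$\mathbb P\big(|g^\top Dg|>C(\sigma\sqrt{\tau t}+\sigma^2t)\big)\le2e^{-t}.\tag{12}$$

By polarization, the same bound holds for $g^\top Dg'$ with two fixed unit vectors, with $4e^{-t}$ on the right. Now

$$\langle Z\mathbf 1,z_i\rangle-G=\Big\langle\mu,\ \xi_i+\frac1n\sum_k\xi_k\Big\rangle+\frac1n(D\mathbf 1)_i.$$

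Its absolute value exceeds $C(\sigma\sqrt{Gt}+\sigma^2t)$ with probability at most $Ce^{-t}$. Thus (11) applies with $B=C\varepsilon_\theta G$, which proves (8).

*Step 3: norms.* For each integer $k\in[\theta n,n]$, there are at most $(en/k)^{2k}$ unions of two $k$-subsets of $\{1,\dots,n\}$. The unit sphere supported on each union has a $1/4$-net of size at most $9^{2k}$. Since $\log(en/k)\le\Lambda$, we can apply (12) with $t=Ck\Lambda$ and take a union bound over the nets and over $k$. With probability at least $1-\delta/10$, for all such $k$ and all $k$-sparse $g,g'$,

$$|g^\top Dg'|\le C\big(\sigma\sqrt{\tau k\Lambda}+\sigma^2k\Lambda\big)\|g\|\|g'\|.$$

Given $v\ne0$, choose $k=\lceil n\max\{\theta,|v|_1^2/|v|_2^2\}\rceil\le n$. Following Candès et al. (2006), split $v$ into blocks $v^{(l)}$ of $k$ coordinates in decreasing order of magnitude. Then

$$\sum_l\|v^{(l)}\|\le\|v\|+n|v|_1/\sqrt k\le2\|v\|.$$

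Put $\xi_v=\frac1n\sum_iv_i\xi_i$ and $B=\sigma\sqrt{k\Lambda/n}\,|v|_2$. Summing over pairs of blocks gives

$$\big|\|\xi_v\|^2-\nu|v|_2^2\big|=n^{-2}|v^\top Dv|\le C\big(\sqrt\nu\,|v|_2B+B^2\big).$$

Considering separately the cases $\sqrt\nu|v|_2\ge B$ and $\sqrt\nu|v|_2<B$, we get $\big|\|\xi_v\|-\sqrt\nu|v|_2\big|\le CB$. Moreover,

$$B\le\sigma\sqrt{2\Lambda}\max\{\sqrt\theta|v|_2,|v|_1\}\le\sigma\sqrt{2\Lambda}\,N(v).$$

By Step 1, the component of $\xi_v$ along $\mu$ is also at most $C\sigma\sqrt\Lambda N(v)$. Decompose $Zv=\bar v\mu+\xi_v$ along and orthogonally to $\mu$. The triangle inequality in $\mathbb R^2$ yields

$$\big|\|Zv\|-[v]\big|\le C\sigma\sqrt\Lambda\,N(v),$$

which proves (9).

This last inequality used no lower bound on the signal. Apply it to the vectors $\Sigma^{1/2}z_i$, whose parameters are $(\Sigma^{1/2}\mu,\Sigma^2,\sigma^2)$ in place of $(\mu,\Sigma,\sigma)$. If their mean is zero, use any fixed direction in Step 1. This costs two more events and proves (10). ∎

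**Lemma A.2.** *If $\iota\le c$, then with probability at least $1-\delta/2$, for all rounds and all $i,y$,*

$$|\langle w_0,z_i\rangle|\le C\iota,\qquad |\langle w_0,s_{y,0}\rangle|\le C\iota,\qquad \|s_{y,0}\|\le C\iota b\|\mu\|.\tag{13}$$

*On this event, $\bar f>0$ and $\|s-Zf\|\le C\iota\|\mu\|\bar f$.*

*Proof.* By Hanson–Wright, with probability at least $1-\delta/4$,

$$\max_i\|z_i\|^2\le C(\|\mu\|^2+\tau+\sigma^2\ell),\qquad \max_y\|s_{y,0}\|\le C\sigma_{\mathcal S}\sqrt{d+\ell}.$$

Condition on these $n+2$ vectors. With probability at least $1-\delta/4$, each such vector $x$ satisfies $|\langle w_0,x\rangle|\le C\sigma_w\sqrt\ell\|x\|$ in every round. This proves (13).

All indicators therefore equal one at the first step, so $h_1=b\mathbf 1$. Induction gives $h_{j,i}\ge bu_{y_i,j}>0$ for $j\ge1$. Hence $b(u_{+,J}+u_{-,J})\le m_{+,J}+m_{-,J}=\bar f$, and (3) finishes the proof. ∎

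## B Missing Proofs

### B.1 Proof of Lemma 3.4

The sequence $A_t$ is nondecreasing, $A_1=\eta$, and $A_{t+1}=\min\{\rho A_t+\eta,1/G\}$. Thus

$$A_{t+1}=\rho A_t+\eta\phi_t,\qquad \phi_t=\min\Big\{1,\frac{1/G-\rho A_t}{\eta}\Big\}\in[\theta,1].$$

Put $v_t=q_t-\phi_t\mathbf 1$, $\psi_t=\bar q_t+\phi_t\le2$, and

$$e_t=Z\beta_t=w_t-\rho^tw_0-A_tZ\mathbf 1.$$

Then $e_0=0$ and $e_{t+1}=\rho e_t+\eta Zv_t$. Also $|v_t|_2^2\le|v_t|_1\le\psi_t$ and $N_\theta(v_t)\le2\psi_t$.

Whether or not sample $i$ is active, $(q_{t,i}-\phi_t)(\langle w_t,z_i\rangle-1)\le0$. Averaging over $i$ gives $\langle w_t,Zv_t\rangle\le\bar v_t$. By (8) and (13),

$$\langle e_t,Zv_t\rangle\le(1-GA_t)\bar v_t+C\varepsilon|v_t|_1+C\varepsilon GA_t\psi_t.$$

By (9), $\eta G\le\varepsilon$ and $\eta\le A_{t+1}$,

$$\eta\|Zv_t\|^2\le2\varepsilon|v_t|_1+C\varepsilon GA_{t+1}\psi_t.$$

Combining these estimates gives

$$\frac{\|e_{t+1}\|^2-\rho^2\|e_t\|^2}{\eta}\le2\rho(1-GA_t)\bar v_t+C\varepsilon|v_t|_1+C\varepsilon GA_{t+1}\psi_t.\tag{14}$$

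We bound the first two terms on the right in two cases.

- If $GA_t<1/2$, then $\phi_t=1$ and $\bar v_t=-|v_t|_1$. Since $\rho\ge1/2$, their sum is at most $(-\frac12+C\varepsilon)|v_t|_1\le0$.
- If $GA_t\ge1/2$, then $|v_t|_1\le2GA_{t+1}\psi_t$. When $\phi_t=1$, the first term is nonpositive. When $\phi_t<1$, we have $A_{t+1}=1/G$, so $0\le1-GA_t\le\eta G\le\varepsilon$. Either way, their sum is at most $C\varepsilon GA_{t+1}\psi_t$.

Hence $\|e_{t+1}\|^2\le\rho\|e_t\|^2+C\varepsilon GA_{t+1}\eta\psi_t$. Since $\eta\sum_{k<t}\rho^{t-1-k}\psi_k=\bar\alpha_t+A_t$, unrolling gives

$$\|e_t\|^2\le C\varepsilon GA_t(\bar\alpha_t+A_t).\tag{15}$$

Next, $\phi_k\ge\theta$ implies $\theta|\alpha_t|_\infty\le A_t$, so $N_\theta(\beta_t)\le\bar\alpha_t+3A_t$. By (9) and (15),

$$[\beta_t]\le C\sqrt{\varepsilon G}\,(\bar\alpha_t+A_t)\le C\sqrt{\varepsilon G}\,\big(2A_t+[\beta_t]/\sqrt G\big).$$

Absorbing the last term proves the bound on $[\beta_t]$. It follows that $\bar\alpha_t\le2A_t$, and (15) then bounds $\|e_t\|$. ∎

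### B.2 Proof of Lemma 3.5

*Step 1: averages without freezing.* Define $\tilde h_0=0$, $M_0=0$ and

$$\tilde h_{j+1}=\rho_{\mathcal S}\tilde h_j+bq_t,\qquad M_{j+1}=\rho_{\mathcal S}M_j+b\phi_t.$$

Let $\tilde m_{y,j}$ be the mean of $\tilde h_j$ over class $y$. For $1\le t\le T$, write

$$\tilde h_{rT+t}=\rho_{\mathcal S}^t\tilde h_{rT}+Q_t,\qquad M_{rT+t}=\rho_{\mathcal S}^tM_{rT}+B_t.$$

Substitute $\eta q_k=\alpha_{k+1}-\rho\alpha_k$ and $\eta\phi_k=A_{k+1}-\rho A_k$. Summation by parts gives

$$
\begin{aligned}
Q_t-B_t\mathbf 1&=\frac b\eta\Big(\beta_t+(a-b)\sum_{k=1}^{t-1}\rho_{\mathcal S}^{t-1-k}\beta_k\Big),\\
B_t&=\frac b\eta\Big(A_t+(a-b)\sum_{k=1}^{t-1}\rho_{\mathcal S}^{t-1-k}A_k\Big).
\end{aligned}
$$

If $b\le a$, all weights are nonnegative, and Lemma 3.4 gives $[Q_t-B_t\mathbf 1]\le C\sqrt{\varepsilon G}B_t$. If $b>a$, use $A_k\le A_t$ and $\sum_k\rho_{\mathcal S}^k\le1/b$. These give $B_t\ge\lambda A_t$ and $[Q_t-B_t\mathbf 1]\le C\kappa\sqrt{\varepsilon G}\,\lambda A_t$.

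In both cases, induction over rounds yields $[\tilde h_j-M_j\mathbf 1]\le C\kappa\sqrt{\varepsilon G}M_j$. By A3, for all $j\le J$,

$$|\tilde h_j-M_j\mathbf 1|_2\le C\omega M_j,\qquad p_+\tilde m_{+,j}+p_-\tilde m_{-,j}\ge M_j/2.\tag{16}$$

*Step 2: a frozen class has almost full mass.* Since $|h_j^y|_\infty\le4$, (9) and (13) bound both $\|s_{y,j}\|$ and $\|Z\mathbf 1\|$ by $C\sqrt G$. Write $w_t=\rho^tw_0+A_tZ\mathbf 1+e_t$. By (13), (8) and Lemma 3.4, the inner products of these three terms with $s_{y,j}$ are at most $C\varepsilon$, $m_{y,j}+C\varepsilon$ and $C\sqrt\varepsilon$. Therefore

$$\gamma_{y,j}=0\quad\Longrightarrow\quad m_{y,j}\ge1-C\sqrt\varepsilon\ge\tfrac12.\tag{17}$$

*Step 3: the first bound.* Suppose that class $y$ is last frozen at step $k-1$, and put $\pi=\rho_{\mathcal S}^{J-k}$. Then $m_{y,k}=m_{y,k-1}$ obeys the lower bound in (17). On the coordinates of class $y$,

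$$h_J=\tilde h_J+\pi(h_k-\tilde h_k),\qquad h_J\ge\pi h_k.$$

The inequality gives $\pi\le2m_{y,J}$. The identity then gives

$$h_{J,i}\le\tilde h_{J,i}+2m_{y,J}\quad(y_i=y),\qquad \tilde m_{y,J}\le(1+C\sqrt\varepsilon)\,m_{y,J}.\tag{18}$$

Both statements are trivial for a class that is never frozen. From (16) and (18),

$$\bar f\ge M_J/4,\qquad |f|_2\le4\big(|\tilde h_J|_2+2\bar f\big)\le C(1+\omega)\bar f.$$

This is the first bound in (6). Moreover, $|h_J|_\infty\le1-\rho_{\mathcal S}^J$ and $M_J\ge\theta(1-\rho_{\mathcal S}^J)$. Hence $\theta|f|_\infty\le4M_J\le16\bar f$.

*Step 4: a scalar estimate.* Put $D_j=1-M_j$. We claim that, for $0<x\le1/2$,

$$D_j\le x\ \text{ for some }j<J\quad\Longrightarrow\quad D_J\le X:=(2x)^{1/(3\kappa)}.\tag{19}$$

Let $\chi=1-\theta$. We have $D_{j+1}=\rho_{\mathcal S}D_j+b(1-\phi_t)$ with $0\le1-\phi_t\le\chi$. Thus $D_J\le\max\{x,\chi\}$. Since $x\le X$, we may assume $\chi>X$.

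Let $t_1$ be the largest integer with $\rho^{t_1}\ge\chi$. For $t>t_1$, we have $A_t=1/G$ and $1-\phi_t=\chi$. If step $j$ lies in round $r$, it follows that

$$x\ge D_j\ge\min\{\rho_{\mathcal S}^{t_1+1}D_{rT},\chi\}.$$

Because $b\le1/2$, we have $\rho_{\mathcal S}\ge e^{-2b}\ge\rho^{2\kappa}$. Hence $\rho_{\mathcal S}^{t_1+1}\ge\chi^{2\kappa}/2\ge(2x)^{2/3}/2$. As $\chi>x$, we conclude that $D_{rT}\le(2x)^{1/3}\le X$.

Every round applies the same increasing affine map to $D$, and $D_T\le1=D_0$. Thus $D_{rT}$ is nonincreasing in $r$, which proves (19).

*Step 5: the second bound.* Put $\omega'=\omega^{1/(3\kappa)}$. If $\omega'$ exceeds a small absolute constant, the second bound in (6) follows from the first. Otherwise $\sqrt\varepsilon\le\omega\le\omega'$, and all three are small. Note that $\mathbf 1^++\mathbf 1^-$ has mean $2$ and that

$$|\mathbf 1^++\mathbf 1^-|_2^2=p_+^{-1}+p_-^{-1}=4n/n_\star.$$

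If no class is ever frozen, then $h_J=\tilde h_J$. By (16), $|f/M_J-\mathbf 1^+-\mathbf 1^-|_2\le C\omega$, so $n/n_{\rm eff}\le n/n_\star+C\omega$.

Otherwise, let $j$ be the first step at which a class is frozen. Then $h_j=\tilde h_j$, and (16) and (17) give $D_j\le C\omega$. By (19), $M_J\ge1-C\omega'$. By (16) and (18), $m_{y,J}\ge1-C\omega'$ for both classes. Thus $\bar f\ge2-C\omega'$, while $h_J\le\mathbf 1$ gives $|f|_2^2\le4n/n_\star$. Hence $n/n_{\rm eff}\le n/n_\star+C\omega'$. ∎

### B.3 Proof of Lemma 3.6

Lemma A.2 gives $\bar f>0$, and the hypothesis gives $N_\theta(f)\le17\bar f$. By (7), (10) and Lemma A.2,

$$\langle s,\mu\rangle\ge(1-C\varepsilon_\theta)\|\mu\|^2\bar f>0,$$

$$\|\Sigma^{1/2}s\|\le(1+C\varepsilon_\theta)\,\bar f\,\big(\sigma^2\|\mu\|^2+\operatorname{tr}\Sigma^2/n_{\rm eff}\big)^{1/2}.$$

Insert these in the sub-Gaussian tail bound $\mathcal R(s)\le\exp\big(-\langle s,\mu\rangle^2/(2s^\top\Sigma s)\big)$. ∎

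### B.4 Proof of Proposition 3.7

Draw $\mu\sim N(0,\Delta^2I/d)$, so that $\|\mu\|=(1+o_P(1))\Delta$. Put $g=\Delta^2/(\Delta^2+d/n)$. Given the data, $\mu$ is Gaussian with mean $gZ\mathbf 1$ and covariance $(g/n)I\preceq I$. Marginally, $\|Z\mathbf 1\|^2=(1+o_P(1))(\Delta^2+d/n)$. Therefore

$$\frac{\langle s,\mu\rangle}{\|s\|}\le g\|Z\mathbf 1\|+O_P(1)=(1+o_P(1))\frac{\Delta^2}{\sqrt{\Delta^2+d/n}}.$$

Now use $\mathcal R(s)=\Phi(-\langle s,\mu\rangle/\|s\|)$ and $\log\Phi(-x)\sim-x^2/2$. This proves the claim under the prior. Fubini's theorem then supplies deterministic means. ∎

### B.5 Proof of Proposition 3.8

Set $k=1$ in case (b), and write $\bar z=Z\mathbf 1$. Apply Lemma A.1 with $\theta=0$ and $\delta=1/n$. Uniformly in $i$, it gives $\langle\bar z,z_i\rangle=G(1+O(n^{-1/8}\sqrt{\log n}))$. For large $n$, therefore,

$$(k-1)\eta\max_i\langle\bar z,z_i\rangle<1<\Omega:=k\eta\min_i\langle\bar z,z_i\rangle.$$

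The minimizing index $i_*$ is almost surely unique. We have $\log\Omega\ge1/(4k)$ in case (a) and $\Omega\ge n^2/2$ in case (b). In both cases $nk\Omega^{-\kappa}\le1$.

Fix the data and let $\lambda\downarrow0$. The first $k$ steps are fully active, and the smallest margin after them tends to $\Omega$. All samples are then inactive for some number $l$ of steps, during which the weights shrink by the factor $\rho$ per step. We have $\rho^l\to1/\Omega$, and at the next step only $i_*$ is active.

Take $T_{\rm in}=k+l+1$. No class freezes, because the weights stay bounded and the synthetic samples are $O(b)$. Since $\rho_{\mathcal S}^l\to\Omega^{-\kappa}$,

$$\frac{n}{2b}\,s=z_{i_*}+n\rho_{\mathcal S}^{l+1}\frac{1-\rho_{\mathcal S}^k}{b}\,\bar z\ \longrightarrow\ z_{i_*}+nk\Omega^{-\kappa}\bar z.$$

By (7) and (9), the limit has inner product $O(n^{1/4})$ with $\mu$ and norm at least $\sqrt n/2$. Its risk therefore tends to $1/2$. The risk is continuous at nonzero directions, which proves the claim. ∎

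### B.6 Proof of Theorem 3.9

In this proof, constants may depend on $\mu$ and $\Sigma$.

*Step 1: the population objective.* Let $z\sim N(\mu,\Sigma)$ and $H(w)=\mathbb E(1-\langle w,z\rangle)_+$. This function is convex and coercive, with bounded gradient $\nabla H(w)=-\mathbb E[z1\{\langle w,z\rangle<1\}]$.

Since $\nabla H(0)=-\mu$, its minimum is below $1$. Jensen's inequality then gives $\langle w_*,\mu\rangle>0$ at any minimizer $w_*$. For fixed $\langle w,\mu\rangle$, the value $H(w)$ is strictly increasing in $w^\top\Sigma w$. Hence $w_*$ is a positive multiple of $\Sigma^{-1}\mu$.

The function $H$ is smooth away from zero. Its Hessian equals the density of $\langle w,z\rangle$ at $1$ times $\mathbb E[zz^\top\mid\langle w,z\rangle=1]$, which is positive definite. On the ball $\mathcal B$ with center $w_*$ and radius $\|w_*\|+1$, convexity and compactness give

$$\langle\nabla H(w),w-w_*\rangle\ge c\|w-w_*\|^2,\qquad \|\nabla H(w)\|\le C\|w-w_*\|.$$

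For small $\eta_0$, it follows that $\|w-\eta\nabla H(w)-w_*\|\le(1-c\eta)\|w-w_*\|$ on $\mathcal B$.

*Step 2: the weights.* Let $q(w)_i=1\{\langle w,z_i\rangle<1\}$ and

$$\Gamma=\max_y\sup_w\|Zq(w)^y+\nabla H(w)\|.$$

For each coordinate $k$, the functions $z\mapsto z_k1\{\langle w,z\rangle<1\}$ form a VC-subgraph class with a square-integrable envelope. Empirical means over such a class converge uniformly at rate $O_P(n^{-1/2})$ (van der Vaart and Wellner, 1996, Lemma 2.6.18 and Theorems 2.6.7 and 2.14.1). Thus $\Gamma=O_P(n^{-1/2})$.

The largest initial weight norm over all rounds is also $O_P(n^{-1/2})$. While $w_t\in\mathcal B$,

$$\|w_{t+1}-w_*\|\le(1-c\eta)\|w_t-w_*\|+C\eta(\lambda+\Gamma).$$

With probability tending to one, all iterates therefore remain in $\mathcal B$. Since $\eta T\ge\sqrt n$, we get $w_T=w_*+O_P(n^{-1/2})$ uniformly over rounds.

*Step 3: the synthetic samples.* Define $\tilde h_j$ as in Section B.2, and put $\tilde s_{y,j}=Z\tilde h_j^y$. Then

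$$\|\tilde s_{+,j}-\tilde s_{-,j}\|\le2\Gamma,\qquad p_+\tilde s_{+,j}+p_-\tilde s_{-,j}=Z\tilde h_j.$$

Because $b=a$,

$$Z\tilde h_{rT+t}=\rho^tZ\tilde h_{rT}+\lambda(w_t-\rho^tw_0).\tag{20}$$

As $\rho^T\le1/e$, these relations give $\max_{y,j}\|\tilde s_{y,j}\|=O_P(n^{-1/2})$. The weights are bounded, so induction on $j$ shows that, with probability tending to one, no class freezes and $s_{y,j}=\rho^js_{y,0}+\tilde s_{y,j}$.

Let $W=\lambda\sum_{r<T_{\rm out}}\rho^{rT}\ge n^{-1/2}$. By (20), $Z\tilde h_J=W(w_*+O_P(n^{-1/2}))$. Moreover,

$$s=2Z\tilde h_J+(p_--p_+)(\tilde s_{+,J}-\tilde s_{-,J})+O_P(1/n).$$

The middle term is $O_P(1/n)$ because the labels are equiprobable. Thus $s/(2W)=w_*+O_P(n^{-1/2})$.

The risk $\mathcal R(w)=\Phi(-\langle w,\mu\rangle/\|\Sigma^{1/2}w\|)$ is invariant under positive scaling and smooth near $w_*$. It attains its minimum $\Phi(-\sqrt{\mu^\top\Sigma^{-1}\mu})$ there. A second-order Taylor expansion completes the proof. ∎
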